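\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]

\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{A Short Proof of the Error Bound in the\\ Local Approach to Network Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We give a short proof of the finite-sample bound of Auerbach, Guo and Tabord-Meehan on the mean-squared error of nearest-neighbor estimation under network interference. The proof averages one inequality over pairs of agents and then applies the quantile transform. It needs no lemma on induced order statistics and no auxiliary regression, and it removes the assumption that distances are continuously distributed. The same setup yields a direct proof that their test of policy irrelevance is valid, under a condition on discrete outcomes that we show cannot be omitted.
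\end{abstract}

\section{Introduction}

A researcher who wants to know how a policy would affect an agent in a network rarely observes anyone in exactly the position that the policy would create. \citet{agt}, henceforth AGT, respond by averaging the outcomes of agents whose surroundings resemble that position, taken from the $k$ communities that offer the best matches. Their main guarantee, Theorem 4.1, bounds the mean-squared error of this average at every sample size, however dependent the outcomes within a community may be.\footnote{References to numbered statements of AGT follow the revised, three-author version. We do not revisit their Theorems 4.2 and 4.3 on asymptotic normality and variance estimation.} This paper gives a simpler proof of that theorem.

Our main idea is to hold every network fixed and consider the matched agents two at a time. The squared error of an average is an average of products of two errors. The expected product is at most the square of the largest matching bias, plus one variance if the two agents belong to the same community. Pairs of the latter kind carry total weight $1/k$. The bound follows.

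The original proof adapts \citet[Theorem 6]{dgw}. It sorts the communities by their distance to the target and conditions on the distances only. The sorted outcomes, known as induced order statistics, are handled with Proposition 8.1 of \citet{bd}. Distances do not determine the expected outcomes of the matched agents, so the proof introduces the regression of a community's average outcome on its distance and derives five preliminary relations. It then bounds variance and bias by separate chains of inequalities. One inequality replaces all of these steps here. The original proof ends by mapping distances to uniform variables, which requires a continuity assumption. We map uniform variables to distances, which requires none.

The closest recent argument we know is that of \citet[Proposition 2]{gpww}, for regression in a metric space. They also condition on all of the regressors. Their argument concerns one outcome per independent draw, retains the sorted sample and the separate treatment of variance and bias, and assumes that distances have no atoms. The tools we use are classical. Writing a nearest-neighbor estimator with weights that depend on the regressors goes back at least to \citet{stone}. Summing covariances within clusters is familiar from survey sampling \citep{kish}, and the quantile representation of order statistics can be found in \citet{reiss}. Our contribution is to show that AGT's theorem needs nothing more.

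We also revisit AGT's second problem, testing whether two policies lead to the same distribution of outcomes. Their proof passes through two lemmas and a limit theorem of \citet{ck}. \citet{bck} obtain rates for the same test, under further regularity conditions, by comparing the matched outcomes with an independent and identically distributed sample in total variation. We make the same comparison one observation at a time, in the manner of \citet{lindeberg}. Because the test uses only ranks, it is enough that the distribution functions be uniformly close.

Section \ref{sec:model} recalls the model. Section \ref{sec:apps} states the error bound and then the result on testing, and Section \ref{sec:conc} offers closing comments. The proofs are in Appendix \ref{sec:proofs}, where Section \ref{sec:mainproof} contains the entire proof of the error bound.

\section{Econometric model}\label{sec:model}

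\subsection{Rooted networks}

A rooted network is a locally finite network with a real treatment attached to each agent and one distinguished agent, the root. Building on \citet{bs}, AGT compare two rooted networks as follows. Say that they match at $(r,\varepsilon)$ if the radius-$r$ neighborhoods of their roots are related by a root-preserving isomorphism that changes no treatment by more than $\varepsilon$. Their distance $d$ is the infimum of $(1+r)^{-1}+\varepsilon$ over all such matches, capped at $2$. Identifying networks at distance zero gives a metric space $(\G,d)$. Outside of examples, we use only that $(\G,d)$ is a metric space with $d\le2$.

\subsection{Parameters of interest}

An agent with rooted network $g$ and unobserved heterogeneity $u$ has outcome $h(g,u)\in\R$, where $h$ is measurable. Write $U$ for a generic draw of the heterogeneity. The average and distributional structural functions are
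\[
h(g):=E[h(g,U)]\qquad\text{and}\qquad h_y(g):=P\big(h(g,U)\le y\big).
\]
A policy that moves an agent from $g$ to $g'$ has average effect $h(g')-h(g)$.

\section{Applications to causal inference}\label{sec:apps}

\subsection{Multiple-networks setting}

There are $C$ communities. Community $c$ has a random finite number $m_c\ge1$ of agents, and its $i$th agent has rooted network $G_{ic}$ and outcome $Y_{ic}=h(G_{ic},U_{ic})$. Let $W_c:=(Y_{ic},G_{ic})_{i\le m_c}$ be the data from community $c$, and let $X_c:=(G_{ic})_{i\le m_c}$ be its list of rooted networks.

\begin{assumption}\label{a:sampling}
(i) $W_1,\dots,W_C$ are independent and identically distributed. (ii) Given $X_c$, each $U_{ic}$ with $i\le m_c$ has the distribution of $U$.
\end{assumption}

Assumption \ref{a:sampling} restates AGT's Assumption 4.1. Part (ii) is their exogeneity condition applied to indicator functions of the error. The joint distribution of the errors within a community is left free.

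\subsection{Estimating policy effects}

Fix a target $g\in\G$. We need a modulus for $h$ at $g$ and a bound on the noise.

\begin{assumption}\label{a:smooth}
There is a nondecreasing $\phi_g:\R_+\to\R_+$ with $|h(\tilde g)-h(g)|\le\phi_g(d(\tilde g,g))$ for all $\tilde g\in\G$.
\end{assumption}

\begin{assumption}\label{a:var}
There is a finite $\bar\sigma^2$ with $\var(h(\tilde g,U))\le\bar\sigma^2$ for all $\tilde g\in\G$.
\end{assumption}

These follow from AGT's Assumptions 4.3 and 4.4, with the same $\phi_g$ and $\bar\sigma^2$. AGT additionally require $\phi_g$ to vanish continuously at zero, and they bound the second moment in place of the variance.

\subsubsection{Estimator}

Let $D_c:=\min_{i\le m_c}d(G_{ic},g)$, and let $\I_c$ be the set of agents in community $c$ who attain the minimum. Let $K$ consist of the $k$ communities with the smallest $D_c$, where $1\le k\le C$. Ties may be broken by any measurable rule that uses only $X_1,\dots,X_C$ and a random variable $\xi$ independent of the data. This includes AGT's uniformly random rule. The estimator is
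\[
\hat h(g):=\frac1k\sum_{c\in K}\frac1{|\I_c|}\sum_{i\in\I_c}Y_{ic}.
\]

\subsubsection{Bound on estimation error}

The supply of good matches is described by
\[
\psi_g(\ell):=P(D_c\le\ell)\qquad\text{and}\qquad
\psi_g^\dagger(x):=\sup\{\ell\in\R_+:\psi_g(\ell)\le x\},
\]
where the empty subset of $\R_+$ has supremum $0$. On $(0,1)$, the function $\psi_g^\dagger$ is nondecreasing with values in $[0,2]$.

\begin{theorem}\label{t:mse}
Let Assumptions \ref{a:sampling}--\ref{a:var} hold. With $\varphi_g:=\phi_g\circ\psi_g^\dagger$ and $U_{(k,C)}\sim\mathrm{Beta}(k,C-k+1)$,
\[
E\big[(\hat h(g)-h(g))^2\big]\le\frac{\bar\sigma^2}{k}+E\big[\varphi_g(U_{(k,C)})^2\big].
\]
\end{theorem}

This is the conclusion of AGT's Theorem 4.1. It is obtained without their Assumption 4.2, the continuity of $\psi_g$. When there are no treatments, as in their empirical illustration, $D_c$ takes values in $\{0,1,\frac12,\frac13,\dots\}$ and continuity fails unless $D_c=0$ almost surely. AGT restore it by randomizing the metric. Theorem \ref{t:mse} applies to the metric as it stands. Their bound for policy effects, Corollary 4.1, also carries over.

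\begin{corollary}\label{c:mse}
If the assumptions of Theorem \ref{t:mse} hold at both $g$ and $g'$, then
\[
E\Big[\big(\hat h(g')-\hat h(g)-(h(g')-h(g))\big)^2\Big]
\le\frac{4\bar\sigma^2}{k}+4E\big[(\varphi_g\vee\varphi_{g'})(U_{(k,C)})^2\big].
\]
\end{corollary}

\subsection{Testing policy irrelevance}

Now fix two targets $g,g'\in\G$ and consider the hypothesis
\[
H_0:\quad h_y(g)=h_y(g')\ \text{ for all } y\in\R.
\]

\begin{assumption}\label{a:test}
For each $g_0\in\{g,g'\}$: (i) $\psi_{g_0}(\ell)>0$ for all $\ell>0$; (ii) $\tilde g\mapsto h_y(\tilde g)$ is continuous at $g_0$ for every $y\in\R$; (iii) $\tilde g\mapsto P(h(\tilde g,U)=y)$ is continuous at $g_0$ for every atom $y$ of $h(g_0,U)$.
\end{assumption}

Parts (i) and (ii) come from AGT's Assumptions 4.5 and 4.7. In place of (iii), they ask that outcomes be continuous or have finite support. Part (iii) is vacuous for continuous outcomes. It follows from (ii) when one finite set supports $h(\tilde g,U)$ for all $\tilde g$, which is presumably the intended reading. Example \ref{ex} shows that the test can fail under the literal reading, which lets the support vary with $\tilde g$.

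\subsubsection{Test procedure}

The following is AGT's Algorithm 4.1.

\begin{algorithm}\label{alg}
Take $C$ even, a fixed division of the communities into two halves, a positive integer $q\le C/2$, and a level $\alpha\in[0,1]$. Use $\xi$ to break ties.
\begin{enumerate}
\item In the first half, find the $q$ communities with the closest matches to $g$ and select one closest agent from each. Do the same for $g'$ in the second half. Let $S=(S_1,\dots,S_{2q})$ list the selected outcomes, those for $g$ first, and let $G_1^*,\dots,G_{2q}^*$ be the associated rooted networks.
\item For $s\in\R^{2q}$, put
\[
R(s):=\frac1{2q}\sum_{j=1}^{2q}\Big(\frac1q\sum_{i\le q}\one\{s_i\le s_j\}-\frac1q\sum_{i>q}\one\{s_i\le s_j\}\Big)^2.
\]
\item Let $p(s)$ be the fraction of permutations $\pi$ of $\{1,\dots,2q\}$ for which $R(s^\pi)\ge R(s)$, where $s^\pi:=(s_{\pi(1)},\dots,s_{\pi(2q)})$. Reject $H_0$ if $p(S)\le\alpha$.
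\end{enumerate}
\end{algorithm}

\subsubsection{Asymptotic validity}

Let $\Delta(\tilde g):=\sup_y|h_y(\tilde g)-h_y(g)|$.

\begin{theorem}\label{t:test}
Under Assumption \ref{a:sampling} and $H_0$,
\[
P\big(p(S)\le\alpha\big)\le\alpha+4q\sum_{j=1}^{2q}E\big[\Delta(G_j^*)\big].
\]
If Assumption \ref{a:test} also holds, the right-hand side tends to $\alpha$ as $C\to\infty$ with $q$ fixed.
\end{theorem}

The second claim gives AGT's Theorem 4.4 under the reading described above. Part (iii) of Assumption \ref{a:test} cannot simply be deleted.

\begin{example}\label{ex}
(Moving support): Each community has a single agent, whose treatment and error are independent and uniform on $(0,1)$. Let $g$ and $g'$ be the one-agent networks with treatments $0$ and $1$. For any $\tilde g$ whose root has treatment $t$, set $h(\tilde g,u):=-\lambda u$ with $\lambda:=\max\{0,t(\frac12-t)\}$.

Then $h(\tilde g,U)$ is either uniform on $(-\lambda,0)$ or identically zero. Moreover $h_y(\tilde g)$ equals $1$ for $y\ge0$ and $1-|y|/\max\{\lambda,|y|\}$ for $y<0$, so it is continuous in $\tilde g$. Hence AGT's Assumptions 4.1, 4.5 and 4.7 hold as worded. So does $H_0$, since $\lambda=0$ at both targets.

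With probability tending to one, $S_1,\dots,S_q$ are negative and distinct while the remaining entries are zero. Under any permutation, the difference that is squared in $R$ vanishes at the zeros and has absolute value at most $j/q$ at the $j$th smallest negative entry. Equality holds for all $j$ exactly when the negative entries fill one block. Therefore $p(S)=2/\binom{2q}{q}$. For $q=4$ this is $1/35$, so the $5\%$ test rejects a true hypothesis with probability tending to one.
\end{example}

\section{Conclusion}\label{sec:conc}

AGT's procedures choose agents by looking at networks alone. Once the networks are held fixed, the error bound is a calculation about two agents, and the validity of the test is a matter of changing one outcome at a time. In the first calculation, independence across communities serves to eliminate covariances between distinct communities. Bounding those covariances instead is one possible starting point for the study of a single large network.

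\appendix
\section{Proof of claims}\label{sec:proofs}

\subsection{Theorem \ref{t:mse} and Corollary \ref{c:mse}}\label{sec:mainproof}

\begin{proof}[Proof of Theorem \ref{t:mse}]
Let $\F:=\sigma(X_1,\dots,X_C,\xi)$. By Assumption \ref{a:sampling},
\begin{equation}\label{e:cond}
\begin{gathered}
\text{given $\F$, the communities are independent, and}\\
\text{$Y_{ic}$ has the distribution of $h(\tilde g,U)$ at $\tilde g=G_{ic}$.}
\end{gathered}
\end{equation}
Indeed, $E[\prod_cf_c(W_c)\mid\F]=\prod_cE[f_c(W_c)\mid X_c]$ for bounded measurable $f_c$, because by independence the two sides have equal integrals over every event $\{\xi\in B_0,X_1\in B_1,\dots,X_C\in B_C\}$. Part (ii) of the assumption then gives the distribution of $Y_{ic}$.

Write $\hat h(g)=\sum_aw_aY_a$, where $a=(i,c)$ runs over the matched agents ($c\in K$, $i\in\I_c$) and $w_a:=1/(k|\I_c|)$. These agents and weights are determined by $\F$. Each matched agent satisfies $d(G_a,g)\le D_{(k)}$, the $k$th smallest of $D_1,\dots,D_C$. Write $a\sim b$ when $a$ and $b$ belong to the same community. For any matched $a$ and $b$, possibly equal,
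\begin{align*}
E\big[(Y_a-h(g))(Y_b-h(g))\mid\F\big]
&=\cov(Y_a,Y_b\mid\F)+\big(h(G_a)-h(g)\big)\big(h(G_b)-h(g)\big)\\
&\le\bar\sigma^2\,\one\{a\sim b\}+\phi_g(D_{(k)})^2.
\end{align*}
Here \eqref{e:cond} gives the equality and makes the covariance zero across communities. Within a community the covariance is at most $\bar\sigma^2$ by Cauchy--Schwarz and Assumption \ref{a:var}. Assumption \ref{a:smooth} bounds the product.

Multiply by $w_aw_b$, sum over $a$ and $b$, and take expectations. Each of the $k$ matched communities has total weight $1/k$, so $\sum_{a,b}w_aw_b=1$ and $\sum_{a\sim b}w_aw_b=1/k$. Thus
\[
E\big[(\hat h(g)-h(g))^2\big]\le\frac{\bar\sigma^2}{k}+E\big[\phi_g(D_{(k)})^2\big].
\]

Finally, let $V_1,\dots,V_C$ be independent and uniform on $(0,1)$. Since $\psi_g$ is nondecreasing and right-continuous, for every $\ell\ge0$,
\[
\{V_c<\psi_g(\ell)\}\subseteq\{\psi_g^\dagger(V_c)\le\ell\}\subseteq\{V_c\le\psi_g(\ell)\}.
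\]
Hence $(\psi_g^\dagger(V_c))_{c\le C}$ has the distribution of $(D_c)_{c\le C}$. As $\psi_g^\dagger$ is nondecreasing and the $k$th smallest $V_c$ is $\mathrm{Beta}(k,C-k+1)$, the variable $D_{(k)}$ has the distribution of $\psi_g^\dagger(U_{(k,C)})$. Therefore $E[\phi_g(D_{(k)})^2]=E[\varphi_g(U_{(k,C)})^2]$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:mse}]
Apply $(x-y)^2\le2x^2+2y^2$ to the estimation errors at $g'$ and $g$, and bound each term by the theorem.
\end{proof}

\subsection{Theorem \ref{t:test}}

\begin{proof}
Put $n:=2q$ and $A:=\{s\in\R^n:p(s)\le\alpha\}$. Let $\nu$ and $\nu_j$ be the distributions of $h(\tilde g,U)$ at $\tilde g=g$ and at $\tilde g=G_j^*$. The selected agents are determined by $\F$ and lie in distinct communities, so \eqref{e:cond} gives
\[
P(S\in A\mid\F)=(\nu_1\otimes\dots\otimes\nu_n)(A).
\]

First, $\nu^{\otimes n}(A)\le\alpha$ by the usual argument \citep[Section 15.2]{lr}, which runs as follows. Fix $s$. Among the permutations with $s^\pi\in A$, if there are any, take a $\pi_0$ that minimizes $R(s^\pi)$. All of them satisfy $R(s^\pi)\ge R(s^{\pi_0})$, so they form a fraction at most $p(s^{\pi_0})\le\alpha$ of all permutations. Now integrate over $s$, using that $\nu^{\otimes n}$ is permutation invariant.

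Second, whether $s\in A$ depends only on the comparisons $\one\{s_i\le s_{i'}\}$. Fix all coordinates except the $j$th. The fixed values cut the line into at most $n-1$ points and $n$ open intervals, and no comparison changes while $s_j$ stays in one of these pieces. After merging adjacent pieces, the set $\{s_j:s\in A\}$ is therefore a union of at most $n$ disjoint intervals, some possibly single points. On each such interval, $\nu_j$ and $\nu$ differ by at most $2\Delta(G_j^*)$. By Fubini's theorem, replacing the $j$th factor $\nu_j$ of a product of probability measures by $\nu$ changes the measure of $A$ by at most $2n\Delta(G_j^*)$. Replacing the $n$ factors in turn yields
\[
P(S\in A\mid\F)\le\alpha+4q\sum_{j=1}^{2q}\Delta(G_j^*).
\]
Taking expectations proves the first claim.

For the second claim we use a standard extension of P\'olya's theorem \citep[Section 5.5]{chung}: if distribution functions $F_m$ converge pointwise to a distribution function $F$, and the mass of $F_m$ at each atom of $F$ converges to that of $F$, then $F_m\to F$ uniformly. With $H_0$ and parts (ii) and (iii) of Assumption \ref{a:test}, this gives $\Delta(\tilde g)\to0$ as $\tilde g\to g$ and as $\tilde g\to g'$.

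Given $\varepsilon>0$, choose $\ell>0$ so that $\Delta\le\varepsilon$ within distance $\ell$ of either target. The numbers of communities in the two halves that have a match within $\ell$ of their target are $\mathrm{Binomial}(C/2,\psi_g(\ell))$ and $\mathrm{Binomial}(C/2,\psi_{g'}(\ell))$. By part (i), both are at least $q$ with probability tending to one, and on that event $\Delta(G_j^*)\le\varepsilon$ for all $j$. Since $\Delta\le1$ and $\varepsilon$ is arbitrary, $E[\Delta(G_j^*)]\to0$ for each $j$.
\end{proof}

\end{document}
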